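# The Number of Posterior Draws Needed for Confounder Selection

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** Penalized credible regions select confounders by post-processing the posteriors of an outcome model and an exposure model. Their theory assumes exact posterior moments, but often only posterior draws are available. We determine what any post-processing of the exact posterior means and $m$ independent draws can achieve in two normal linear settings. The first has $n\ge p+3$ observations, flat priors, known variances, and $q$ of the $p$ covariates known to be irrelevant. The minimax precision for the exposure effect over all designs is then, to within five degrees of freedom, $n-p+(m/3)\{1-(1-q/m)_+^3\}$. Thus three draws recover one degree of freedom until $m=q$. The second setting has $\log p\ll n\ll p$, normal priors with arbitrary hyperpriors, a design with orthogonal rows, and two confounders with correlation $\rho$. Finding the second confounder has a sharp threshold at $m=p/\{1+\rho^2n^2/(2p\log p)\}$. If $n^2\ll p\log p$ and $m\le(1-\epsilon)p$, every rule that selects $o(n/\log p)$ covariates gives an inconsistent effect estimate, even after refitting to the original data.

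**KEY WORDS:** Confounder selection; Credible region; Minimax lower bound; Monte Carlo error; Posterior summarization.

## 1. Introduction

An attractive way to choose adjustment variables is to fit one large Bayesian regression and simplify it afterwards. Bondell and Reich (2012) did this for variable selection by seeking a sparse point in a posterior ellipsoid. Hahn and Carvalho (2015) and Zhang and Bondell (2018) developed related procedures, and Woody et al. (2020) projected a posterior onto nested sets of controls.

Wilson and Reich (2014) adapted the idea to confounding. They fit an outcome model and an exposure model, under flat or normal priors, and pass the posterior means and covariance to a weighted lasso. They prove an oracle property for fixed $p$ and report simulations with $p$ comparable to $n$ and with $n=15+\sqrt p$. Because the second stage uses only posterior moments, it can be attached to Markov chain Monte Carlo (MCMC) output from existing software.

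The oracle property treats those moments as exact. A sample covariance from fewer than $p$ draws is singular, and one from slightly more is very noisy. One might hope to repair this by shrinkage, by thresholding, or by using the draws in some other way. We ask how far any such repair can go.

The closest results we know concern particular estimators or different targets. Rao (1967) computed the variance inflation caused by substituting a sample covariance into generalized least squares. Versions of that calculation guide the choice of sample size in signal processing (Reed et al., 1974) and cosmology (Taylor et al., 2013). James and Stein (1961) showed that reweighting a Cholesky factor gives a minimax estimator of the covariance itself, and Krishnamoorthy and Gupta (1989) treated its inverse. Perry et al. (2018) studied when a single direction of reduced variance can be detected from Gaussian samples. We know of no earlier lower bound for selecting confounders or estimating an exposure effect from posterior draws.

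We give two such bounds, each with a matching procedure. For $p<n$, flat priors and known variances, we find the minimax precision in finite samples up to an absolute constant. Substituting the sample covariance can fall far short of it. For $p\gg n$ and normal priors, we construct a two-confounder problem that is easy given the exact covariance, and we find the sharp number of draws needed to solve it. At the rate $n=15+\sqrt p$, that number is $\{1-o(1)\}p$.

## 2. Methods

### 2.1 Modeling approach

Let $U$ be an $n\times p$ matrix of potential confounders, with columns $U_j$. The outcome and exposure models are

$$Y=X\theta+U\beta+\epsilon_y,\qquad X=U\gamma+\epsilon_x, \tag{1}$$

with independent errors $\epsilon_y\sim N(0,\sigma_y^2I)$ and $\epsilon_x\sim N(0,\sigma_x^2I)$. The target is $\theta$. The two models are fitted separately.

The *summary* consists of the exact posterior means $(\hat\theta,\hat\beta,\hat\gamma)$, when they exist, together with $m_y$ draws from the outcome posterior and $m_x$ draws from the exposure posterior. The draws are independent given the data and include any hyperparameters. Write $m=m_x+m_y\ge1$.

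A *post-processor* is any function of the summary, possibly randomized. It knows $n$, $p$ and the priors, and it has unlimited computing time. It does not see $U$.

### 2.2 An estimator under flat priors

Suppose that the priors are flat and the variances are known. After rescaling, $\sigma_x=\sigma_y=1$. Suppose that $\beta_j=\gamma_j=0$ outside a given set $\mathcal A$ of size $p-q$. An intercept may be one of the columns in $\mathcal A$. Define

$$K(q,m)=\int_0^q(1-x/m)_+^2\,dx=\frac m3\left\{1-\left(1-\frac qm\right)_+^3\right\}. \tag{2}$$

We abbreviate this to $K$. If $K\le3$, let $\tilde\theta=\hat\theta$. Otherwise proceed as follows.

Put $\hat\pi=\hat\beta+\hat\theta\hat\gamma$, the least squares coefficient of $Y$ on $U$. Center the exposure draws as $\eta_i=\gamma^{(i)}-\hat\gamma$ and the outcome draws as $\eta_i=\beta^{(i)}+\theta^{(i)}\hat\gamma-\hat\pi$. Keep the first $r=\min(q,m-1)$ coordinates outside $\mathcal A$, and let $g$ and $h$ be the resulting subvectors of $\hat\gamma$ and $\hat\pi$.

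Stack $g$ and the $m$ shortened vectors $\eta_i$ as the rows of a matrix. Let $QR$ be its QR decomposition, with $R_{jj}>0$. Let $D$ be diagonal with entries $d_j=(m+1-j)(m-j)/m$. The estimator is

$$\check\theta=\frac{g^TR^{-1}DR^{-T}h}{g^TR^{-1}DR^{-T}g},\qquad
\tilde\theta=\frac{(n-p-2)\hat\theta+(K-3)\check\theta}{n-p+K-5}. \tag{3}$$

The estimated coefficients of the irrelevant covariates satisfy $h=\theta g+\text{noise}$, and $\check\theta$ fits this regression. Its weight matrix is a Cholesky-based precision estimator of the kind studied by Krishnamoorthy and Gupta (1989).

### 2.3 A selection rule for $p\gg n$

Suppose that covariate 1 is known to be a confounder, and that a second confounder is correlated with it. Take $\min(m_x,p-2n)$ centered exposure draws $\gamma^{(i)}-\hat\gamma$, and let $\hat\Pi$ be the orthogonal projection onto their span. We select covariates 1 and

$$\hat J=\arg\max_{j\ge2}|\hat\Pi_{1j}|. \tag{4}$$

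## 3. Theoretical Results

ASSUMPTION 1: The variances are known and equal to one, $n\ge p+3$, and $U$ has full column rank. The post-processor is told a set $\mathcal A$ of size $p-q$, with $q\ge1$, outside which $\beta_j=\gamma_j=0$.

We call the reciprocal of the maximum mean squared error for $\theta$ the *precision*. Least squares with all covariates has precision $n-p-2$. The oracle, which adjusts only for $\mathcal A$, has precision $n-p+q-2$. Let $\mathcal N$ be the supremum of the precision over post-processors, where the maximum is over $\theta$, $\beta_{\mathcal A}$, $\gamma_{\mathcal A}$ and $U$.

THEOREM 1: *Under Assumption 1, the following hold for every division of the $m$ draws between the two models.*

*(a) With flat priors,*

$$n-p+K(q,m)-5\ \le\ \mathcal N\ \le\ n-p+K(q,m)+2. \tag{5}$$

*The estimator (3) is unbiased and has at least the precision on the left.*

*(b) For post-processors that use only the draws, the right inequality holds for any priors with bounded, continuous, positive densities that do not depend on the data.*

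*(c) With flat priors, suppose instead that $U$ has independent standard normal entries and that the squared error is averaged over $U$. Then every post-processor has precision at most $n-p+q-q^2/(n+m+4)$.*

REMARK 1: Irrelevant covariates cost $q$ degrees of freedom, and about $K$ of them can be recovered. For $m\le q$ we have $K=m/3$, although the sample covariance is singular. For $m\ge q$ we have $K=q-q^2/m+q^3/(3m^2)$.

REMARK 2: If $q/n$ tends to a positive limit, the oracle precision is attainable to first order exactly when $m/n\to\infty$. By part (c), this remains true for independent Gaussian covariates, so it is not caused by ill-conditioned designs.

Theorem 1 does not restrict an analyst who returns to the data and refits. The next result does, because it concerns the selection step.

ASSUMPTION 2: Given the other parameters, $\beta\sim N(0,\sigma_y^2\tau_y^{-1}I)$ and $\gamma\sim N(0,\sigma_x^2\tau_x^{-1}I)$. The priors on $(\theta,\sigma_y,\tau_y)$ and $(\sigma_x,\tau_x)$ are arbitrary and may change with $n$, provided that the posteriors are proper.

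This includes the fixed-$\tau$ and gamma-hyperprior specifications of Wilson and Reich (2014).

ASSUMPTION 3: We have $n\to\infty$, $n/p\to0$ and $(\log p)/n\to0$, and $\rho\in(0,1)$ is fixed. The index $J$ is uniform on $\{2,\ldots,p\}$. With independent $N(0,I_n)$ vectors $T,V,\epsilon_x,\epsilon_y$,

$$U_1=\sqrt{1-\rho^2}\,T+\rho V,\qquad U_J=V,\qquad X=T+\epsilon_x,\qquad Y=X\theta+T+\epsilon_y .$$

The other columns of $U$ form the matrix $(pI-U_1U_1^T-VV^T)^{1/2}O$, where $O$ is an independent, uniformly distributed $n\times(p-2)$ matrix with orthonormal rows.

The square root exists with probability tending to one, and then $UU^T=pI$. On the exceptional event the other columns may be defined arbitrarily.

Model (1) holds with exactly two confounders, and $\beta_J=\gamma_J=-\rho/\sqrt{1-\rho^2}$. One may think of $U_1$ as a contaminated measurement of a common cause and of $U_J$ as the contaminant. All columns have squared norm $n\{1+o_p(1)\}$.

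Define

$$\Delta^2=\frac{\rho^2n^2m}{p(p-m)}\quad\text{for }m<p,\qquad \Delta^2=\infty\quad\text{for }m\ge p .$$

THEOREM 2: *Let Assumptions 2 and 3 hold.*

*(a) Let $\hat S$ be a set of at most $s\le n$ covariates chosen by any post-processor. If*

$$\limsup\frac{\Delta^2}{2\log(p/s)}<1,$$

*then $\mathrm{pr}(J\in\hat S)\to0$. This holds even if the post-processor also sees $X$, $Y$, $U^TX$ and $U^TY$. If in addition $s\log p=o(n)$, the least squares refit of $Y$ on $(X,U_{\hat S})$ satisfies*

$$\hat\theta_{\hat S}-\theta\ge\frac{\rho^2}{1+\rho^2}-o_p(1).$$

*(b) Suppose that $\tau_x>0$ is fixed, $\sigma_x^2$ has an inverse-gamma prior, and all draws come from the exposure model. If $\liminf\Delta^2/(2\log p)>1$, then rule (4) satisfies $\mathrm{pr}(\hat J=J)\to1$. Its refit then equals the oracle estimator with probability tending to one.*

REMARK 3: The threshold for identifying $J$ is

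$$m^*=\frac{p}{1+\rho^2n^2/(2p\log p)}.$$

If $n^2\gg p\log p$, then $m^*\sim2p^2\log p/(\rho n)^2$, far fewer draws than are needed to invert a sample covariance. If $n^2\ll p\log p$, then $(1-\epsilon)p$ draws fail for every fixed $\epsilon>0$, whichever hyperprior is used.

REMARK 4: The difficulty comes entirely from Monte Carlo error. For fixed $\tau_x$, the exact posterior covariance of $\gamma$ is a multiple of $I-U^TU/(p+\tau_x)$. With probability tending to one, the off-diagonal entry of largest magnitude in its first row is in column $J$.

Proofs are in the Appendix.

## 4. Computation and Numerical Comparison

Each of (3) and (4) needs one QR decomposition and has no tuning parameter.

For comparison, consider the penalized credible region estimator under flat priors, with the posterior covariance estimated from $m\ge p+2$ outcome draws centered at the exact mean. Give it the oracle penalty, which is zero on $\theta$ and $\mathcal A$ and infinite elsewhere. It is then the covariance-adjusted estimator of Rao (1967), whose variance is $(m-1)/(m-q-1)$ times the oracle variance. Its precision is

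$$(n-p+q-2)\left(1-\frac q{m-1}\right). \tag{6}$$

This is worse than making no selection whenever $m<n-p+q-1$.

Table 1 evaluates (5) and (6) at dimensions taken from the first simulation of Wilson and Reich (2014): $n=100$, $p=58$ including the intercept, and $q=43$.

**Table 1.** Precision for the exposure effect, computed from the formulas. The full model has precision 40 and the oracle has precision 83.

| $m$ | Sample covariance, (6) | Estimator (3), at least | Any post-processor, at most |
|---|---|---|---|
| 30 | undefined | 47.0 | 54.0 |
| 60 | 22.5 | 56.5 | 63.6 |
| 100 | 46.9 | 64.1 | 71.2 |
| 200 | 65.1 | 71.4 | 78.5 |

## 5. Discussion

Accurate posterior means do not show that a simulation is long enough for confounder selection. The main lower bounds above hold with exact means. What the draws fail to convey is the dependence among covariates. When the design matrix is available, it should be used to compute that dependence directly. When only draws are shared, the theorems say how many are needed in these models.

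The results concern independent draws and normal linear models. We have not treated dependent chains or generalized linear models. Theorem 1 takes $\mathcal A$ as given, which strengthens its impossibility statements but means that (3) needs a separate selection step. Theorem 2 concerns one family of designs and does not cover sparsity-inducing priors. We do not claim that it explains the high-dimensional simulations of Wilson and Reich (2014), which use a different design.

## Appendix A. Proof of Theorem 1

### A.1 Structure of the summary

Let $\Sigma=(U^TU)^{-1}$. Let $X_\perp,Y_\perp\in\mathbb R^{n-p}$ be the coordinates of $X,Y$ in an orthonormal basis of the complement of the column space of $U$. Then

$$X_\perp\sim N(0,I),\qquad Y_\perp\mid X_\perp\sim N(\theta X_\perp,I),\qquad \hat\theta=X_\perp^TY_\perp/\|X_\perp\|^2 .$$

Independently of these,

$$\hat\gamma\sim N(\gamma,\Sigma),\qquad \hat\pi\mid\hat\gamma\sim N(\beta+\theta\hat\gamma,\Sigma).$$

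Under flat priors, an exposure draw is $\hat\gamma+\eta_i$. An outcome draw has $\theta^{(i)}\sim N(\hat\theta,\|X_\perp\|^{-2})$ and $\beta^{(i)}=\hat\pi-\theta^{(i)}\hat\gamma+\eta_i$. Given $U$, the $\eta_i$ are independent $N(0,\Sigma)$ vectors, independent of everything else. Hence the summary can be simulated from

$$(X_\perp,Y_\perp,\hat\gamma,\hat\pi,\eta_1,\ldots,\eta_m). \tag{7}$$

### A.2 Risk of the estimator

If $K\le3$, then $\hat\theta$ has precision $n-p-2\ge n-p+K-5$. Suppose that $K>3$, which implies $r\ge3$.

Write $h=\theta g+e$. Then $g$, $e$ and the shortened $\eta_i$ are independent centered normal vectors with a common covariance. Let $v=R^{-T}g$, the first row of $Q$. We have

$$\check\theta-\theta=\frac{v^TDR^{-T}e}{v^TDv}.$$

This is unchanged when all the vectors are multiplied by one lower triangular matrix with positive diagonal. We may therefore take their covariance to be $I$.

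By Bartlett's decomposition, $Q$, $R$ and $e$ are independent. The entries of $R$ are independent, with $R_{jj}^2\sim\chi^2_{m+2-j}$ and standard normal entries above the diagonal. Back-substitution and the mean of an inverse Wishart matrix show that column $j$ of $R^{-1}$ has expected squared norm

$$\left(1+\frac{j-1}{m+1-j}\right)\frac1{m-j}=\frac1{d_j}.$$

The off-diagonal entries of $E(R^{-T}R^{-1})$ vanish by sign symmetry, so this matrix is $D^{-1}$. Thus $\check\theta$ is conditionally unbiased given $Q$, with conditional variance $1/(v^TDv)$.

Represent $v$ as the first $r$ coordinates of $\xi/\|\xi\|$, where $\xi\sim N(0,I_{m+1})$. Put $W=\sum_{j\le r}d_j\xi_j^2$. Independence of length and direction gives $E\{1/(v^TDv)\}=(m-1)E(1/W)$. Gaussian integration by parts, which is valid for $r\ge3$, gives

$$1=E\sum_j\xi_j\frac{d_j\xi_j}W
=E\left(\frac{\sum_jd_j}W-\frac{2\sum_jd_j^2\xi_j^2}{W^2}\right)
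\ge\Big(\sum_jd_j-2d_1\Big)E(1/W).$$

Since $d_1=m-1$ and $\min(q,m)\le r+1\le m$,

$$\frac1{\mathrm{var}(\check\theta)}\ge\sum_{j=1}^r(1-j/m)^2-2\ge\int_1^{r+1}(1-x/m)^2dx-2\ge K-3 .$$

The estimators $\hat\theta$ and $\check\theta$ are independent and unbiased. Hence $\mathrm{var}(\tilde\theta)\le1/(n-p+K-5)$.

### A.3 The bound for all post-processors

We put a proper prior on the design and the nuisance coefficients, and we bound the Fisher information for $\theta$ in the marginal law of (7).

We use the van Trees inequality (Gill and Levit, 1995) in the following form. Suppose that a smooth family has information at most $\mathcal I$ for all $\theta$. Under the prior density $b^{-1}\cos^2\{\pi\theta/(2b)\}$ on $[-b,b]$, every estimator has Bayes risk at least $(\mathcal I+\pi^2/b^2)^{-1}$. Since $b$ is arbitrary, it suffices to make $\mathcal I<n-p+K+2$.

Take $U_{\mathcal A}$ to have orthonormal columns, orthogonal to the remaining columns $U_0$. The matrix $\Sigma_0=(U_0^TU_0)^{-1}$ can be any positive definite matrix. Fix $\gamma_{\mathcal A}$, and let $\beta_{\mathcal A}\sim N(0,\lambda^2I)$ independently of $\Sigma_0$.

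Then (7) splits into three independent blocks. The block $(X_\perp,Y_\perp)$ has information $n-p$. The coordinates in $\mathcal A$ have information at most $E\|\hat\gamma_{\mathcal A}\|^2/\lambda^2$, which can be made arbitrarily small.

The third block is the $L\times q$ matrix $Z$, with $L=m+2$, whose rows are $\hat\gamma,\hat\pi,\eta_1,\ldots,\eta_m$ restricted to $\mathcal A^c$. We can write $Z=A_\theta Z^0$, where $A_\theta=I+\theta e_2e_1^T$ and $Z^0$ has independent $N(0,\Sigma_0)$ rows.

We specify $\Sigma_0$ through regressions of the columns:

$$Z_j^0=Z^0_{<j}\phi_j+\zeta_j,\qquad \zeta_j\sim N(0,I_L),\qquad \phi_j\sim N(0,\lambda_j^2I_{j-1}),$$

with all $\zeta_j$ and $\phi_j$ independent. Diffuse Gaussian priors on a triangular factor are a known way to prove minimaxity; see Maruyama and Strawderman (2018).

After integrating out $\phi_j$,

$$Z_j\mid Z_{<j}\sim N\big(0,\ A_\theta A_\theta^T+\lambda_j^2Z_{<j}Z_{<j}^T\big).$$

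The information in $N(0,C_\theta)$ is $\frac12\mathrm{tr}\{(C_\theta^{-1}\dot C_\theta)^2\}$. Here $\dot C_\theta=A_\theta(e_1e_2^T+e_2e_1^T)A_\theta^T$. So column $j$ contributes

$$E(\Pi_{11}\Pi_{22}+\Pi_{12}^2),\qquad \Pi=\big(I+\lambda_j^2Z^0_{<j}Z^{0T}_{<j}\big)^{-1},$$

which does not depend on $\theta$.

Choose $\lambda_2,\lambda_3,\ldots$ successively. As $\lambda_j\to\infty$ with the earlier values fixed, $\Pi$ converges boundedly to the projection onto the complement of $\zeta_1,\ldots,\zeta_{j-1}$. This is a uniformly distributed projection of rank $k=(L-j+1)_+$.

For such a projection, $\sum_i\Pi_{1i}^2=\Pi_{11}$ and $\sum_i\Pi_{ii}=k$. Also $E\Pi_{11}=x$ and $E\Pi_{11}^2\ge x^2$, where $x=k/L$. Exchangeability gives

$$E(\Pi_{11}\Pi_{22}+\Pi_{12}^2)=\frac{(k+1)x-2E\Pi_{11}^2}{L-1}\le x^2+\frac{x(1-x)}{L-1}.$$

Summed over $j\le q$, the first terms total at most $1+K(q,L)$. The second terms total at most $1/4$, since at most $L-1$ of them are nonzero. From (2), $\partial K/\partial m\le1/3$, so $K(q,L)\le K(q,m)+2/3$.

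The limiting contributions therefore total at most $K+23/12$. Sufficiently large prior variances give $\mathcal I<n-p+K+2$, which proves (a).

### A.4 Other priors

Fix the distribution of designs and coefficients from A.3, with $b$ large enough that the Bayes risk bound exceeds $1/(n-p+K+2)$. Replace $(U,\beta,\gamma)$ by $(tU,\beta/t,\gamma/t)$, which leaves $X$ and $Y$ unchanged.

Let $f_y$ and $f_x$ be the analyst's prior densities. After multiplying the draws of $\beta$ and $\gamma$ by $t$, we obtain posterior draws for the original design under the priors $f_y(\theta,\beta/t)$ and $f_x(\gamma/t)$.

Let $t\to\infty$. For each data set, dominated convergence shows that these posteriors converge in total variation to those under $f_y(\theta,0)$ and a flat prior. The limiting draws can be simulated from (7). Only the law of $\theta^{(i)}$ has changed, and it still depends only on $(X_\perp,Y_\perp)$.

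Estimators may be truncated to $[-b,b]$, so the loss is bounded and the Bayes risks converge. This proves (b).

### A.5 Gaussian designs

Reveal $U_{\mathcal A}$ and the matrix $C$ of least squares coefficients of $U_0$ on $U_{\mathcal A}$. Transform each coefficient vector by $(b_{\mathcal A},b_0)\mapsto(b_{\mathcal A}+Cb_0,b_0)$. This orthogonalizes the design and leaves the true coefficients unchanged.

Now $\Sigma_0^{-1}$ is Wishart with identity scale and $n-p+q$ degrees of freedom, independently of what was revealed. The first two blocks are handled as in A.3.

In the third block, use all $q$ coordinates and write $h=\theta g+e$. The law of $(g,\eta_1,\ldots,\eta_m)$ does not depend on $\theta$. Given these vectors, $\Sigma_0^{-1}$ is Wishart with $\nu=n-p+q+m+1$ degrees of freedom and scale $\Psi^{-1}$, where $\Psi=I+gg^T+\sum_i\eta_i\eta_i^T$.

The conditional density of $e$ is therefore proportional to $(1+e^T\Psi^{-1}e)^{-(\nu+1)/2}$. This multivariate $t$ density has location information

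$$\frac{(\nu+1)(\nu+1-q)}{\nu+3}\,\Psi^{-1}.$$

Also $\nu E(g^T\Psi^{-1}g)=E(g^T\Sigma_0^{-1}g)=q$. So the block has information

$$q\,\frac{(\nu+1)(\nu+1-q)}{\nu(\nu+3)}\le q-\frac{q^2}{\nu+3}\le q-\frac{q^2}{n+m+4}.$$

The van Trees inequality gives (c). ∎

## Appendix B. Proof of Theorem 2

We work on the event $UU^T=pI$. In part (a) we set $\hat S=\emptyset$ off this event, which changes probabilities by $o(1)$. The matrix $P=U^TU/p$ is the projection onto the row space of $U$. The null space has dimension $N=p-n$.

### B.1 The noise columns and the refit

The $p-2$ noise columns can be written as $A\Gamma$. Here $\Gamma$ is a standard Gaussian matrix independent of $(T,V,\epsilon_x,\epsilon_y)$, and

$$A=(pI-U_1U_1^T-VV^T)^{1/2}(\Gamma\Gamma^T)^{-1/2}.$$

Since $n/p\to0$, we have $\|A-I\|=o_p(1)$ in operator norm.

Suppose that $s\log p=o(n)$. The squared cosine between a fixed vector and the span of $s$ given columns of $\Gamma$ has the $\mathrm{Beta}\{s/2,(n-s)/2\}$ distribution. It exceeds a fixed $\epsilon>0$ with probability at most $e^{-c_\epsilon n}$. A union bound covers all sets of at most $s$ columns, and multiplication by $A$ changes the cosines by $o_p(1)$.

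Hence partialling out any $s$ noise columns changes the Gram matrix of $(U_1,X,Y-X\theta)$ by $o_p(n)$, uniformly over the choice of columns. On the event $J\notin\hat S$, the refit error is therefore within $o_p(1)$ of its population value. That value is $1/2$ if $1\notin\hat S$. If $1\in\hat S$, it is $\rho^2/(1+\rho^2)<1/2$, because $\mathrm{var}(T_i\mid U_{i1})=\rho^2$. So the second claim of (a) follows from the first.

The same argument with $s=1$, together with chi-squared tail bounds, gives

$$\max_j\big|\|U_j\|^2/n-1\big|=o_p(1),\qquad \max_{j\ne1,J}|U_1^TU_j|=o_p(n),\qquad U_1^TU_J/n=\rho+o_p(1). \tag{8}$$

### B.2 Reduction to a random subspace

Under the hypothesis of (a), $n=o(p-m)$. This is clear when $m\le p/2$. Otherwise $\Delta^2\le2\log p$ gives $p-m\ge\rho^2n^2/(4\log p)$.

Integrating out $\beta$ gives the likelihood $Y-X\theta\sim N\{0,\sigma_y^2(1+p/\tau_y)I\}$. So the posterior of $(\theta,\sigma_y,\tau_y)$ depends only on $(X,Y)$. Given these parameters, the posterior of $\beta$ is

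$$N\left[\frac{U^T(Y-X\theta)}{p+\tau_y},\ \frac{\sigma_y^2}{\tau_y}\{(1-f)(I-P)+fI\}\right],\qquad f=\frac{\tau_y}{p+\tau_y}. \tag{9}$$

The exposure model is analogous. The summary can therefore be simulated from $(X,Y,U^TX,U^TY)$ and $m$ independent $N(0,I-P)$ vectors. By Bartlett's decomposition, those vectors can be simulated from a uniformly distributed $p\times m$ orthonormal frame $\Phi$ in the null space.

Let $F$ be the $n\times2$ Gram–Schmidt basis of $(X,Y)$. We may assume that the post-processor sees $X$, $Y$ and the orthonormal frame $[U^TF/\sqrt p,\ \Phi]$.

Write $\mathrm{pr}_J$ for the law given $J$. Define a reference law $\mathrm{pr}_0$ under which $\mathcal W=(U_1,X,Y)$ has the same distribution and the other $p-1$ columns are $(pI-U_1U_1^T)^{1/2}O$, with $O$ uniform. This law does not depend on $J$.

Both laws are invariant under orthogonal transformations of $\mathbb R^p$ that fix $e_1$ and $e_J$. These transformations act transitively on frames with given rows 1 and $J$. Hence, given $X$, $Y$ and these two rows, the frame has the same conditional distribution under both laws.

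It follows that there is one function $\psi_J$, with values in $[0,1]$, such that under either law

$$\mathrm{pr}(J\in\hat S)=E\,\psi_J(\mathcal W,a,Z),\qquad a=F^TU_J,\quad Z=\Phi^T[e_1,e_J].$$

For $m+2\le N$, an $m\times2$ block $z$ of a uniform $N\times N$ orthogonal matrix has density proportional to $|I-z^Tz|^{(N-m-3)/2}$ on $z^Tz\prec I$ (Eaton, 1989, Chapter 7). The projections of $e_1$ and $e_J$ onto the null space have Gram matrix

$$H=I_2-[U_1,U_J]^T[U_1,U_J]/p .$$

So, under either law, $Z$ has conditional density given the data

$$f_H(Z)=c\,|H|^{-(N-3)/2}\,|H-Z^TZ|^{(N-m-3)/2},\qquad Z^TZ\prec H, \tag{10}$$

where $c$ does not depend on $H$.

### B.3 Comparison with the reference law

*The vector $a$.* Under $\mathrm{pr}_J$, the vector $V$ is independent of $(X,Y)$, so $a\sim N(0,I_2)$. Given $\mathcal W$, it is normal with covariance $v_0I_2$, where $v_0=\mathrm{var}(V_i\mid U_{i1},X_i,Y_i)$ is a positive constant. Its conditional density is thus bounded.

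Under $\mathrm{pr}_0$ and given $\mathcal W$, the vector $a$ is distributed as $(pI_2-F^TU_1U_1^TF)^{1/2}$ times two coordinates of a uniform unit vector in $\mathbb R^{p-1}$. When $\|U_1\|^2\le2n$, its density converges to the standard normal density, uniformly on compact sets and in $\mathcal W$.

Let $G_k=\{\|a\|\le k,\ \|U_1\|^2\le2n\}$. On $G_k$, for large $n$, the likelihood ratio of $(\mathcal W,a)$ under $\mathrm{pr}_J$ relative to $\mathrm{pr}_0$ is at most a constant $C_k$.

*A coupling.* Generate everything from $\mathrm{pr}_J$. Then draw $U_J'$ from the $\mathrm{pr}_0$-conditional law of $U_J$ given $(\mathcal W,a)$, and let $H'$ be the corresponding matrix. On $G_k$, the law of $(\mathcal W,a,U_J')$ is at most $C_k$ times its law under $\mathrm{pr}_0$.

Under $\mathrm{pr}_0$, we have $\|U_J\|^2/n\to1$ and $U_1^TU_J/n\to0$ in probability. Since $k$ is arbitrary, the same limits hold for $U_J'$ in the coupling. By (8),

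$$\mathcal E=H^{-1/2}(H'-H)H^{-1/2}=\frac np\left\{\begin{pmatrix}0&\rho\\ \rho&0\end{pmatrix}+o_p(1)\right\}. \tag{11}$$

*The likelihood ratio for $Z$.* Let $\mathcal B=H^{-1/2}Z^TZH^{-1/2}$. This is distributed as a $2\times2$ corner of a uniform rank-$m$ projection in $\mathbb R^N$. Its mean is $(m/N)I$, and its entries have variance $O\{m(N-m)/N^3\}$. Consequently,

$$(I-\mathcal B)^{-1}=w\{I+O_p(\delta)\},\qquad w=\frac{N-3}{N-m-3},\qquad \delta^2=\frac m{N(N-m)}\sim\frac{\Delta^2}{\rho^2n^2}\to0 .$$

Also $w\|\mathcal E\|=O_p\{n/(p-m)\}=o_p(1)$. So $Z$ lies in the support of $f_{H'}$ with probability tending to one, and (10) gives

$$\Lambda=\log\frac{f_H(Z)}{f_{H'}(Z)}=\frac{N-3}2\log|I+\mathcal E|-\frac{N-m-3}2\log|I+(I-\mathcal B)^{-1}\mathcal E| .$$

Replacing $(I-\mathcal B)^{-1}$ by $wI$ changes this by $O_p(N\delta n/p)=O_p(\Delta)$. What remains is the sum, over the two eigenvalues $x$ of $\mathcal E$, of

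$$\varphi(x)=\frac{N-3}2\left\{\log(1+x)-\frac{\log(1+wx)}w\right\},\qquad
\varphi'(x)=\frac{(N-3)(w-1)x}{2(1+x)(1+wx)} .$$

Since $wx=o_p(1)$, this sum is $\frac14(N-3)(w-1)\,\mathrm{tr}(\mathcal E^2)\{1+o_p(1)\}$. We have $(N-3)(w-1)\sim pm/(p-m)$. By (11),

$$\Lambda=\tfrac12\Delta^2\{1+o_p(1)\}+O_p(\Delta).$$

*Conclusion.* Choose $\epsilon>0$ so that eventually $\Delta^2/2\le(1-2\epsilon)\log(p/s)$, and put $t=(1-\epsilon)\log(p/s)$. Since $p/s\to\infty$, we have $\mathrm{pr}(\Lambda>t)\to0$.

On $G_k\cap\{\Lambda\le t\}$, first replace $f_H$ by $e^tf_{H'}$, and then replace the law of $(\mathcal W,a,U_J')$ by $C_k$ times its reference law. This gives

$$\mathrm{pr}_J(J\in\hat S)\le\mathrm{pr}(\|a\|>k)+o(1)+C_ke^t\,\mathrm{pr}_0(J\in\hat S).$$

By symmetry the $o(1)$ term is uniform in $J$. The probabilities $\mathrm{pr}_0(J\in\hat S)$ sum over $J$ to at most $s$. The average of the last term is therefore $O\{C_k(s/p)^\epsilon\}=o(1)$. Letting $k\to\infty$ proves (a).

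### B.4 Attainment

At $m=p-2n$ we have $\Delta^2\sim\rho^2n/2\gg\log p$. We may therefore assume $m\le p-2n$, so that $N-m\ge n\gg\log p$. The hypothesis also gives $m\gg\log p$, since $\Delta^2\le2n^2m/p^2$ when $m\le p/2$. We condition on $U$ and use (8).

By the exposure version of (9), the centered draws are nonzero multiples of the rows of $B_0+B_1$, where

$$B_0=\Xi(I-P),\qquad B_1=\sqrt f\,\Xi P,\qquad f\le\tau_x/p,$$

and $\Xi$ is an $m\times p$ standard Gaussian matrix. The matrices $B_0$ and $B_1$ are independent. Put

$$W=B_0B_0^T,\qquad \Pi=B_0^TW^{-1}B_0,\qquad C=B_0^TW^{-1}B_1 .$$

*Removing $B_1$.* The span of the draws is $\{x+C^Tx:x\in\mathrm{range}(\Pi)\}$. Since $\Pi C=C=CP$ and $C\Pi=0$,

$$\hat\Pi=(\Pi+C^T)(I+CC^T)^{-1}(\Pi+C).$$

With $M=(I+C^TC)^{-1}$, this expands to

$$\hat\Pi-\Pi=-CMC^T+CMP+PMC^T+C^T(I+CC^T)^{-1}C .$$

Let $\kappa$ be the largest of the norms $\|Ce_j\|$ and $\|C^Te_j\|$. Since $\|Pe_j\|^2=\|U_j\|^2/p$,

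$$\max_j|\hat\Pi_{1j}-\Pi_{1j}|=O_p\big(\kappa^2+\kappa\sqrt{n/p}\big). \tag{12}$$

To bound $\kappa$, we use the following Gaussian tail bound: the squared norm of a centered Gaussian vector exceeds a suitable constant times $\log p$ times its mean with probability at most $p^{-2}$.

Given $B_0$, the vector $Ce_j$ is centered Gaussian with mean squared norm $f\|Pe_j\|^2\,\mathrm{tr}(W^{-1})$. Also $\|C^Te_j\|^2$ is distributed as $f\|W^{-1}B_0e_j\|^2\chi^2_n$. These chi-squared variables are all at most $2n$ with probability tending to one.

The frame $W^{-1/2}B_0$ is uniform in the null space and independent of $W$. Representing a uniform unit vector as a normalized Gaussian vector, the tail bound gives

$$\max_j\|W^{-1}B_0e_j\|^2=O_p\{\mathrm{tr}(W^{-1})(\log p)/N\}.$$

Finally, $E\,\mathrm{tr}(W^{-1})=m/(N-m-1)$. Combining these bounds,

$$\kappa^2=O_p\left\{\frac{nm\log p}{p^2(N-m)}\right\}
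=\frac np\,\frac{m^2}{p^2}\,O_p\left(\frac{\log p}m+\frac{\log p}{N-m}\right).$$

Thus (12) is $o_p(nm/p^2)$.

*The main term.* The projection $\Pi$ is uniform of rank $m$ within the null space. With $u=(I-P)e_1$,

$$\Pi e_1=bu+\sqrt{b(1-b)}\,\|u\|\,\omega .$$

Here $b\sim\mathrm{Beta}\{m/2,(N-m)/2\}$, and $\omega$ is a uniform unit vector in the null space orthogonal to $u$. In probability, $b\sim m/N$ and $1-b\sim(N-m)/N$.

For $j\ge2$ we have $u_j=-U_1^TU_j/p$. Hence, uniformly in $j\ge2$,

$$\left|\frac p{bn}\hat\Pi_{1j}+\frac{U_1^TU_j}n\right|\le\{1+o_p(1)\}\frac\rho\Delta\sqrt p\,|\omega_j|+o_p(1).$$

Spherical tail bounds give $\sqrt p\,|\omega_J|=O_p(1)$ and $\max_j\sqrt p\,|\omega_j|\le\{1+o_p(1)\}\sqrt{2\log p}$.

By (8), the statistic $p|\hat\Pi_{1j}|/(bn)$ tends to $\rho$ at $j=J$. Its maximum over all other $j\ge2$ is at most $\rho\sqrt{2\log p}/\Delta+o_p(1)$, and $\limsup\sqrt{2\log p}/\Delta<1$. This proves (b). ∎
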